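# Lagrange multipliers generated by the damped projection method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the residuals of the cyclic damped projection method of Cui, Su and Wang, without relaxation and with a constant step-size, for consistent multiple-set split feasibility problems in Hilbert spaces. Suppose that the damping parameters $\alpha_n$ decrease to zero and that $\limsup_n(1/\alpha_{n+1}-1/\alpha_n)<2$. We prove that the residuals of one cycle, divided by $\alpha_n$, converge strongly to a particular Lagrange multiplier of the minimum-norm problem if a multiplier exists, and tend to infinity in norm otherwise. For $\alpha_n=c/(n+c)$, convergence holds for all problems having a multiplier exactly when $c\ge 1/2$ in the case of one pair of sets, and exactly when $c>1/2$ in the case of two or more pairs. Applications to source conditions and to the strong conical hull intersection property are given.

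## 1 Introduction

Let $A:\mathcal H\to\mathcal K$ be a nonzero bounded linear operator between real Hilbert spaces, and let $C_i\subseteq\mathcal H$ and $Q_i\subseteq\mathcal K$ be closed and convex. The multiple-set split feasibility problem (MSFP) [1] asks for a point $x$ with

$$x\in\bigcap_{i=1}^pC_i,\qquad Ax\in\bigcap_{i=1}^pQ_i. \tag{1}$$

For $p=1$ this is the split feasibility problem (SFP) [2]. Byrne's CQ algorithm [3] for SFP need not converge strongly [4], and Wang and Xu [5] obtained strong convergence by adding the damping of Eicke [6]. Cui, Su and Wang [7] introduced a cyclic version. Without relaxation, and with a constant step-size $0<\lambda<2/\|A\|^2$, it reads

$$y_n=(1-\alpha_n)\big(x_n-\lambda A^*(I-P_{Q_n})Ax_n\big),\qquad x_{n+1}=P_{C_n}y_n, \tag{2}$$

where $\alpha_n\in(0,1)$ and the indices of the sets are taken modulo $p$. They proved that $\{x_n\}$ converges strongly to the minimum-norm solution $z$ of a consistent problem as soon as $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. In particular, they dispensed with earlier conditions such as $\alpha_{n+1}/\alpha_n\to1$.

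Thus (2) solves a convex program while keeping no dual variables. We ask whether it nevertheless solves the dual program. The natural candidates for Lagrange multipliers are the normalized residuals

$$v_n=\frac{y_n-x_{n+1}}{\alpha_n},\qquad w_n=\frac{\lambda(1-\alpha_n)}{\alpha_n}(I-P_{Q_n})Ax_n, \tag{3}$$

which are normal to $C_n$ and $Q_n$, respectively.

For exact minimizers of the constrained Tikhonov functional, the link between multipliers (source elements) and residuals of order $\alpha$ is classical; see Neubauer [8] and [9, Section 5.4]. Scheme (2), however, takes only one step for each value of $\alpha$ and uses only one pair of sets in that step. It is an iteration of Halpern type [10, 11]. For such iterations, Lieder's $O(1/n)$ bound [12] controls the displacement caused by a whole sweep, but not the residuals of the individual sets.

The closest estimates known to us are those of Barros, Guigues, Behling and Santos [13], who treat Halpern's iteration for a wide class of projection-type operators in Euclidean space. Under a linear error bound, and conditions on $\{\alpha_n\}$ that include

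$$\limsup_{n\to\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)<2, \tag{4}$$

they obtain infeasibility $O(\alpha_n)$ and error $O(\sqrt{\alpha_n})$. Convergence of multipliers is known for methods of other kinds, such as a proximal penalty method for linear programs [14] and primal-dual methods that carry the multipliers as variables [15]. We know of no such result for (2).

We prove that, for nonincreasing $\alpha_n\to0$ satisfying (4), the vectors (3) of one cycle converge strongly to a multiplier whenever one exists, and tend to infinity in norm otherwise. No error bound, compactness or constraint qualification is assumed. The limit is identified by a variational inequality. It is independent of $x_1$, but it may depend on the order of the sets. When a multiplier exists, we also obtain infeasibility $O(\alpha_n)$ for each set and $\|x_n-z\|=o(\sqrt{\alpha_n})$.

The constant $2$ in (4) cannot be increased. At the critical choice $\alpha_n=1/(2n+1)$, the cyclic method differs from its two-set predecessor: convergence of the multipliers persists for $p=1$ and can fail for every $p\ge2$.

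## 2 Preliminary and notation

Throughout, the solution set $\Omega$ of (1) is nonempty, $z=P_\Omega(0)$, and $0<\lambda<2/\|A\|^2$. The letter $M$ denotes positive constants independent of the iteration indices. We write $a\lesssim b$ for $a\le Mb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

The normal cone of a closed convex set $C$ at $x\in C$ is
$$N_C(x)=\{v:\langle v,x'-x\rangle\le0\text{ for all }x'\in C\}.$$
We have $x-P_Cx\in N_C(P_Cx)$. If $x_n\to x$, $v_n\rightharpoonup v$ and $v_n\in N_C(x_n)$, then $v\in N_C(x)$. For $V=I-\lambda A^*(I-P_Q)A$, firm nonexpansiveness of projections gives

$$\begin{aligned}
\|P_Cx-P_Cx'\|^2&\le\|x-x'\|^2-\|(I-P_C)x-(I-P_C)x'\|^2,\\
\|Vx-Vx'\|^2&\le\|x-x'\|^2-\lambda(2-\lambda\|A\|^2)\|(I-P_Q)Ax-(I-P_Q)Ax'\|^2.
\end{aligned} \tag{5}$$

**Lemma 1** (Cui-Su-Wang [7, Theorem 4]) *If $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, then the sequence (2) converges strongly to $z$ for every $x_1\in\mathcal H$.*

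For $\mu=(v^i,w^i)_{i=1}^p$ in the Hilbert space $(\mathcal H\times\mathcal K)^p$, we write $g^i=v^i+A^*w^i$.

**Definition 1** We call $\mu$ a *multiplier* if

$$v^i\in N_{C_i}(z),\quad w^i\in N_{Q_i}(Az)\quad(1\le i\le p),\qquad z+\frac1p\sum_{i=1}^pg^i=0.$$

The closed convex set of all multipliers, which may be empty, is denoted by $\Lambda$.

These are the Karush-Kuhn-Tucker conditions for minimizing $\frac p2\|x\|^2$ subject to (1). To single out one multiplier, put

$$\Phi(\mu,\bar\mu)=\sum_{i=1}^p\Big[\frac1\lambda\langle w^i,\bar w^i\rangle+\langle z+g^i,\bar v^i\rangle+\sum_{j<i}\langle z+g^j,\bar g^i\rangle\Big]$$

and $\kappa=\min\{\frac12,\frac1\lambda-\frac12\|A\|^2\}>0$.

**Lemma 2** *If $\Lambda\ne\emptyset$, there is exactly one $\mu_*=(v_*^i,w_*^i)_{i=1}^p\in\Lambda$ such that*

$$\Phi(\mu_*,\mu-\mu_*)\ge0\quad\text{for all }\mu\in\Lambda. \tag{6}$$

*Proof* The form $a(\mu,\bar\mu)=\Phi(\mu,\bar\mu)-\Phi(0,\bar\mu)$ is bounded and bilinear. Since
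$$2\langle g^i,v^i\rangle=\|g^i\|^2+\|v^i\|^2-\|A^*w^i\|^2,\qquad 2\sum_i\sum_{j<i}\langle g^j,g^i\rangle\ge-\sum_i\|g^i\|^2,$$
we have $a(\mu,\mu)\ge\kappa\|\mu\|^2$. By Stampacchia's theorem [16, Chapter II], the variational inequality given by a bounded coercive bilinear form and a bounded linear functional has a unique solution on any nonempty closed convex set. □

**Definition 2** A sequence $\{\alpha_n\}\subset(0,1)$ is *regular* if it is nonincreasing, tends to zero, and the numbers $\theta_n=1/\alpha_{n+1}-1/\alpha_n$ are bounded.

Examples are $c/(n+c)$ with $c>0$, for which $\theta_n=1/c$, and $(n+1)^{-a}$ with $0<a<1$, for which $\theta_n\to0$. Given a regular sequence, let $L=\max\{1/\alpha_1,\sup_n\theta_n\}$ and

$$\Gamma_n=\prod_{j<n}(1-\alpha_j)^{-1},\qquad\gamma_n=\alpha_n\Gamma_{n+1}=\Gamma_{n+1}-\Gamma_n,$$

$$\ell_N=\Big\lfloor\frac1{6L\alpha_N}\Big\rfloor,\qquad I_N=\{n:|n-N|\le3\ell_N\}.$$

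**Lemma 3** *Let $\{\alpha_n\}$ be regular.*

(i) *$\sum_n\alpha_n=\infty$, $\;0\le\alpha_n-\alpha_{n+1}\le L\alpha_n^2$, and $|\gamma_{n+1}-\gamma_n|\lesssim\alpha_n\gamma_n$.*

(ii) *$I_N\subset[N/2,3N/2]$, and $\alpha_n\asymp\alpha_N$, $\gamma_n\asymp\gamma_N$ for $n\in I_N$.*

(iii) *If (4) holds, then $\gamma_n^2/\alpha_n\to\infty$ and $\sum_{j\le n}\gamma_j^2\lesssim\gamma_n^2/\alpha_n$.*

*Proof* We have $1/\alpha_n\le Ln$, $\alpha_n-\alpha_{n+1}=\theta_n\alpha_n\alpha_{n+1}$ and $\gamma_n/\gamma_{n+1}=1+\alpha_n(\theta_n-1)$. This gives (i) and $\ell_N\le N/6$. On $I_N$ we have $|1/\alpha_n-1/\alpha_N|\le1/(2\alpha_N)$. Hence $\sum_{n\in I_N}\alpha_n\lesssim1$, and (ii) follows. For (iii), the numbers $S_n=\gamma_n^2/\alpha_n$ satisfy

$$S_{n+1}-S_n=\frac{\alpha_n}{\alpha_{n+1}}(2-\theta_n-\alpha_{n+1})\gamma_{n+1}^2.$$

Under (4), the right side is eventually at least $\epsilon\gamma_{n+1}^2=\epsilon\alpha_{n+1}S_{n+1}$ for some $\epsilon>0$. Summation yields both assertions. □

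## 3 Algorithm and its convergence analysis

**Problem 1** Find a multiplier $\mu\in\Lambda$, if there is one.

Take any $x_1\in\mathcal H$ and run (2). Let $n_k=kp+1$, call $\{n_k,\dots,n_{k+1}-1\}$ the *$k$th cycle*, and record the vectors (3) of that cycle:

$$\mu_k=(v_{kp+i},w_{kp+i})_{i=1}^p,\qquad k\ge0.$$

**Theorem 1** *Assume that $\Omega\neq\emptyset$, $0<\lambda<2/\|A\|^2$, and $\{\alpha_n\}$ is regular.*

(i) *$\frac1p\sum_{j=n}^{n+p-1}(v_j+A^*w_j)$ converges strongly to $-z$.*

(ii) *Every weak cluster point of $\{\mu_k\}$ lies in $\Lambda$. If $\Lambda=\emptyset$, then $\|\mu_k\|\to\infty$.*

(iii) *If $\Lambda\ne\emptyset$ and $\sum_n\gamma_n^2=\infty$, then a subsequence of $\{\mu_k\}$ converges strongly to $\mu_*$.*

(iv) *If $\Lambda\ne\emptyset$ and (4) holds, then $\mu_k\to\mu_*$ strongly and $\|x_n-z\|=o(\sqrt{\alpha_n})$.*

We keep the standing assumptions of the theorem in Lemmas 4-6. Set

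$$q_n=P_{Q_n}Ax_n,\qquad r_n=Ax_n-q_n,\qquad s_n=y_n-x_{n+1},\qquad g_n=v_n+A^*w_n.$$

Then $v_n\in N_{C_n}(x_{n+1})$, $w_n\in N_{Q_n}(q_n)$, and

$$x_{n+1}-x_n=-\alpha_n(x_n+g_n),\qquad \alpha_ng_n=s_n+\lambda(1-\alpha_n)A^*r_n. \tag{7}$$

By Lemma 1, $x_n\to z$, and therefore $q_n\to Az$. Let $\Delta(x)$ be the largest of the distances $\operatorname{dist}(x,C_i)$ and $\operatorname{dist}(Ax,Q_i)$, $1\le i\le p$. For $j$ in the $k$th cycle and $n_k\le n\le n_{k+1}$, (7) gives

$$\|x_n-x_{j+1}\|+\|Ax_n-q_j\|+\Delta(x_n)\lesssim\alpha_n(1+\|\mu_k\|). \tag{8}$$

The first lemma shows that the residuals change slowly from one cycle to the next. Its cutoff argument is modeled on Caccioppoli's inequality for differential equations. Write

$$\rho_n=\|r_n\|+\|s_n\|,\qquad\delta_n=\|r_{n+p}-r_n\|+\|s_{n+p}-s_n\|,\qquad\phi_n=\|x_n\|^2-\|z\|^2.$$

**Lemma 4** *Let $R_N=\alpha_N+\sum_{n\in I_N}(\rho_n^2+\alpha_N|\phi_n|)$. For all large $N$,*

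$$\|x_{N+p}-x_N\|^2+\sum_{|n-N|\le\ell_N}\delta_n^2\lesssim\alpha_N^2R_N.$$

*Proof* Write $\alpha=\alpha_N$ and $d_n=x_{n+p}-x_n$. Take $N$ so large that $\ell_N>2p$ and $p\alpha_n\le1$ on $I_N$. For $|n-N|\le2\ell_N$, put

$$\bar\rho_n=\alpha+\sum_{j=n}^{n+2p-1}\rho_j,\qquad\bar\delta_n=\alpha\bar\rho_n+\sum_{j=n}^{n+p-1}\delta_j.$$

By (7) and Lemma 3,

$$\|x_j-x_n\|\lesssim\bar\rho_n,\qquad\|\alpha_jx_j-\alpha_nx_n\|\lesssim\alpha\bar\rho_n\qquad(n\le j\le n+2p).$$

Subtracting (7) at $j$ from (7) at $j+p$, we also get $\|d_j-d_n\|\lesssim\bar\delta_n$ for $n\le j\le n+p$.

Steps $j$ and $j+p$ use the same sets, so normality gives

$$\langle s_{j+p},d_{j+1}\rangle\ge0,\qquad\big\langle r_{j+p},Ad_j-(r_{j+p}-r_j)\big\rangle\ge0.$$

Consequently $\langle\alpha_{j+p}g_{j+p},d_n\rangle\ge-M\bar\rho_n\bar\delta_n$ for $n\le j<n+p$. Taking the inner product of the identity
$$d_{n+p}+\sum_{j=n}^{n+p-1}\alpha_{j+p}(x_{j+p}+g_{j+p})=0$$
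with $d_n$, we arrive at

$$\|d_n\|^2+p\alpha_n\langle x_n,d_n\rangle\le M\bar\rho_n\bar\delta_n. \tag{9}$$

Next let $V=I-\lambda A^*(I-P_{Q_n})A$ and $f=Vx_{n+p}-Vx_n=d_n-\lambda A^*(r_{n+p}-r_n)$. Then

$$y_{n+p}-y_n=(1-\alpha_{n+p})f+(\alpha_n-\alpha_{n+p})Vx_n.$$

Since $\bar\rho_n\ge\alpha$ and $\bar\delta_n\ge\alpha\bar\rho_n$, inequality (9) yields

$$\langle Vx_n,f\rangle\le\langle x_n,d_n\rangle+M(\bar\rho_n^2+\delta_n)\le M\alpha^{-1}\bar\rho_n\bar\delta_n.$$

As $0\le\alpha_n-\alpha_{n+p}\lesssim\alpha^2$, it follows that $\|y_{n+p}-y_n\|^2\le\|f\|^2+M\alpha\bar\rho_n\bar\delta_n$. By (5), there is a constant $c_0>0$ such that

$$\|d_{n+1}\|^2+c_0\delta_n^2\le\|d_n\|^2+M\alpha\bar\rho_n\bar\delta_n. \tag{10}$$

Now take the cutoff $\chi_n=\min\{1,(2-|n-N|/\ell_N)_+\}$, which satisfies $|\chi_{n+1}-\chi_n|\lesssim\alpha$. Put

$$D=\sum_n\chi_n^4\delta_n^2,\qquad X=\sum_n\chi_n^2\bar\rho_n\bar\delta_n.$$

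For $n\le j<n+p$ we have $\delta_j\le\bar\rho_n$, and hence $\chi_n^2\delta_j\le\chi_j^2\delta_j+M\alpha\bar\rho_n$. Also $\sum_{|n-N|\le2\ell_N}\bar\rho_n^2\lesssim R_N$. The Cauchy-Schwarz inequality gives

$$X\lesssim\sqrt{R_ND}+\alpha R_N.$$

Since $2\langle x_n,d_n\rangle=\phi_{n+p}-\phi_n-\|d_n\|^2$, (9) implies
$$\|d_n\|^2+p\alpha_n(\phi_{n+p}-\phi_n)\le M\bar\rho_n\bar\delta_n.$$
Multiply by $\chi_n^2$ and sum by parts, using $|\chi_{n-p}^2\alpha_{n-p}-\chi_n^2\alpha_n|\lesssim\alpha^2$. The result is

$$\sum_n\chi_n^2\|d_n\|^2\lesssim X+\alpha R_N.$$

Finally, multiply (10) by $\chi_n^4$ and sum, once over $n<N$ and once over all $n$. Convexity gives $\chi_{n+1}^4-\chi_n^4\le4\chi_{n+1}^3(\chi_{n+1}-\chi_n)\le M\alpha\chi_{n+1}^2$, so

$$\|d_N\|^2+D\lesssim\alpha X+\alpha\sum_n\chi_n^2\|d_n\|^2\lesssim\alpha\sqrt{R_ND}+\alpha^2R_N.$$

By Young's inequality, $\|d_N\|^2+D\lesssim\alpha^2R_N$. □

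*Proof of Theorem 1(i), (ii)* Apply (5) with $x'=z$. Since $x_n\to z$, we obtain

$$c_0\rho_n^2\le\|x_n-z\|^2-\|x_{n+1}-z\|^2+o(\alpha_n).$$

Thus $\sum_{n\in I_N}\rho_n^2\to0$. As $\phi_n\to0$, we get $R_N\to0$, and Lemma 4 gives $\|x_{n+p}-x_n\|=o(\alpha_n)$. By (7),

$$\sum_{j=n}^{n+p-1}(x_j+g_j)=\frac{x_n-x_{n+p}}{\alpha_n}+\sum_{j=n}^{n+p-1}\Big(\frac1{\alpha_j}-\frac1{\alpha_n}\Big)(x_j-x_{j+1})\to0,$$

which proves (i). By (i) and the closedness property of normal cones, every weak cluster point of $\{\mu_k\}$ is a multiplier. If $\Lambda=\emptyset$, there is therefore no bounded subsequence. □

Suppose now that $\Lambda\ne\emptyset$, and extend $v_*^i,w_*^i,g_*^i$ periodically in $i$. The vectors $W_n=\Gamma_n(x_n-z)$ satisfy

$$W_{n+1}=W_n-\gamma_n(z+g_n),\qquad AW_n=\Gamma_n(q_n-Az)+\frac{\gamma_n}\lambda w_n. \tag{11}$$

Put $e_k=\|\mu_k-\mu_*\|$ and

$$\omega_n=\langle v_*^n,z-x_{n+1}\rangle+\langle w_*^n,Az-q_n\rangle\ge0,\qquad b_k=\sum_{n=n_k}^{n_{k+1}-1}\frac{\omega_n}{\alpha_n}.$$

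**Lemma 5** *If $\Lambda\neq\emptyset$, there are $\varepsilon_k\to0$ such that, for all large $k$,*

$$\|W_{n_{k+1}}\|^2+\gamma_{n_k}^2(\kappa e_k^2+b_k)\le\|W_{n_k}\|^2+\varepsilon_k\gamma_{n_k}^2. \tag{12}$$

*Proof* The sequence $h_n=-\sum_{j=1}^{n-1}(z+g_*^j)$ is $p$-periodic, and $h_{n_k}=0$. For a fixed $n$, write

$$\tilde v=v_n-v_*^n,\quad\tilde w=w_n-w_*^n,\quad U_n=W_n-\gamma_nh_n,\quad U_n'=W_{n+1}-\gamma_nh_{n+1}.$$

By (11), $U_n'+\gamma_n\tilde v=U_n-\gamma_nA^*\tilde w$. Taking squared norms,

$$\|U_n'\|^2=\|U_n\|^2-2\gamma_n\langle\tilde w,AU_n\rangle-2\gamma_n\langle\tilde v,U_n'\rangle+\gamma_n^2\big(\|A^*\tilde w\|^2-\|\tilde v\|^2\big).$$

Insert the second formula of (11), and use $\langle w_n,q_n-Az\rangle\ge0$ and $\langle v_n,x_{n+1}-z\rangle\ge0$. This gives

$$\|U_n'\|^2\le\|U_n\|^2-2\gamma_n\Gamma_n\omega_n-2\gamma_n^2\big[\kappa(\|\tilde v\|^2+\|\tilde w\|^2)+\psi_n\big],$$

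where
$$\psi_n=\lambda^{-1}\langle w_*^n,\tilde w\rangle-\langle h_n,A^*\tilde w\rangle-\langle h_{n+1},\tilde v\rangle.$$
On the $k$th cycle, $|\psi_n|\lesssim e_k$, and the sum of the $\psi_n$ equals $\Phi(\mu_*,\mu_k-\mu_*)$.

By Lemma 3, $\|U_{n+1}-U_n'\|\lesssim\alpha_n\gamma_n$. Moreover $\|U_n'\|=o(\Gamma_{n+1})$, because $x_n\to z$. Hence $\|U_{n+1}\|^2\le\|U_n'\|^2+o(\gamma_n^2)$. Since $\gamma_n/\gamma_{n_k}\to1$ on the $k$th cycle, summation gives, for large $k$,

$$\|W_{n_{k+1}}\|^2\le\|W_{n_k}\|^2-\gamma_{n_k}^2\big[b_k+2\kappa e_k^2+2\Phi(\mu_*,\mu_k-\mu_*)-o(1)(1+e_k^2)\big].$$

It remains to show that

$$\liminf_{k\to\infty}\Big[\frac\kappa2e_k^2+2\Phi(\mu_*,\mu_k-\mu_*)\Big]\ge0.$$

If the bracket stayed below a negative constant along a subsequence, that subsequence of $\{\mu_k\}$ would be bounded. By Theorem 1(ii), it would have a weak cluster point $\mu\in\Lambda$ with $\Phi(\mu_*,\mu-\mu_*)<0$. This contradicts (6). □

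Inequality (12) controls only averages of $e_k^2$. Lemma 4 allows us to pass from averages to individual terms. Let $K_N$ be the set of those $k$ whose cycle meets $I_N$.

**Lemma 6** *If $\Lambda\neq\emptyset$, $\|x_n-z\|^2=O(\alpha_n)$ and $\alpha_N\sum_{k\in K_N}(e_k^2+b_k)\to0$, then $\mu_k\to\mu_*$.*

*Proof* Let $n$ lie in the $k$th cycle. By Definition 1 and (8),

$$p\langle z,x_n-z\rangle=\sum_{j=n_k}^{n_{k+1}-1}\langle g_*^j,z-x_n\rangle=\sum_{j=n_k}^{n_{k+1}-1}\omega_j+O\big(\alpha_n(1+e_k)\big).$$

Hence $|\phi_n|\lesssim\alpha_n(1+e_k+b_k)$. Also $\rho_n\lesssim\alpha_n(1+e_k)$. The hypothesis therefore gives $R_N\lesssim\alpha_N$.

Fix $0<\epsilon<1/(12Lp)$, and let $N=n_k$ and $m=\lceil\epsilon/\alpha_N\rceil$. For large $k$, the cycles $k,\dots,k+m$ lie in $\{|n-N|\le\ell_N\}$. By (3) and Lemma 4,

$$\sum_{l=k}^{k+m}\|\mu_{l+1}-\mu_l\|^2\lesssim\sum_{|n-N|\le\ell_N}\big(\alpha_N^{-2}\delta_n^2+\rho_n^2\big)\lesssim\alpha_N.$$

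Thus, for large $k$, we have $\|\mu_l-\mu_k\|\le M\sqrt\epsilon$ whenever $k\le l\le k+m$, with $M$ independent of $\epsilon$. On the other hand,

$$\min_{k\le l\le k+m}e_l^2\le\frac{\alpha_N}\epsilon\sum_{l\in K_N}e_l^2\to0.$$

So $\limsup_ke_k\le M\sqrt\epsilon$, and $\epsilon$ is arbitrarily small. □

*Proof of Theorem 1(iii), (iv)* If $\sum_n\gamma_n^2=\infty$, then $\sum_k\gamma_{n_k}^2=\infty$, and summing (12) shows that $\liminf_ke_k=0$. This is (iii).

Under (4), summing (12) and using Lemma 3(iii) gives

$$\|W_{n_k}\|^2+\sum_{l<k}\gamma_{n_l}^2(\kappa e_l^2+b_l)=o\big(\gamma_{n_k}^2/\alpha_{n_k}\big).$$

The first term yields $\|x_{n_k}-z\|^2=o(\alpha_{n_k})$. By Lemma 3(ii), the second yields $\alpha_N\sum_{l\in K_N}(e_l^2+b_l)\to0$. In particular $\alpha_{n_k}e_k^2\to0$, so (8) extends the estimate $\|x_n-z\|^2=o(\alpha_n)$ to all $n$. Lemma 6 completes the proof. □

**Remark 1** The condition $\alpha_{n+1}/\alpha_n\to1$, which [7] shows to be superfluous for the iterates, is necessary for the multipliers. Take $p=1$, $\mathcal H=\mathcal K=C_1=\mathbb R$, $Q_1=\{1\}$, $A=I$ and $\lambda=1$. The only multiplier is $(0,-1)$, and $w_{n+1}=-(1-\alpha_{n+1})\alpha_n/\alpha_{n+1}$.

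**Remark 2** The limit $\mu_*$ may depend on the order of the sets and need not have least norm. Let $Q_i=\mathcal K$, and let $C_1,C_2,C_3\subset\mathbb R^2$ be the lines through $z=(-1,0)$ with normals $(1,0)$, $(0,1)$, $(1,1)$. The multipliers are
$$v^1=(3-t,0),\qquad v^2=(0,-t),\qquad v^3=(t,t),\qquad t\in\mathbb R,$$
and the least norm occurs at $t=3/4$. Condition (6) selects $t=1$ for the order $C_1,C_2,C_3$, and $t=1/2$ for the order $C_2,C_1,C_3$.

## 4 The critical damping

In this section $\alpha_n=c/(n+c)$ with $c>0$. Then $\theta_n=1/c$, $\Gamma_n\asymp n^c$ and $\gamma_n\asymp n^{c-1}$.

**Theorem 2** *Fix $p\ge1$, $\lambda>0$ and $c>0$, and let $\alpha_n=c/(n+c)$.*

(i) *If $c>1/2$, or if $c=1/2$ and $p=1$, then $\mu_k\to\mu_*$ strongly for every consistent problem (1) with $\lambda\|A\|^2<2$ and $\Lambda\ne\emptyset$, and for every $x_1$.*

(ii) *If $c<1/2$, or if $c=1/2$ and $p\ge2$, then $\{\mu_k\}$ is unbounded for some such problem in separable Hilbert spaces and some $x_1$.*

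The counterexample at $c=1/2$ uses the fact that a product of two projections need not be symmetric. Let $E=(\mathbb R^2)^d$, $E_1=(\mathbb R(1,0))^d$ and $E_2=(\mathbb R(1,1))^d$. Put $T=P_{E_2}P_{E_1}$ and $B=(I-T)^{-1}$. On each factor,

$$T(a,b)=(a/2,a/2),\qquad B(a,b)=(2a,a+b).$$

**Lemma 7** *There is an absolute constant $c_1>0$ such that, for every $d\ge2$, there are $m_1,\dots,m_d\in E$ with $\|m_j\|^2\le2$ and*

$$\langle Bm_j,m_i-m_j\rangle\ge\epsilon_d:=c_1d^{-5/6}\qquad(i>j).$$

For a symmetric positive operator of bounded norm, telescoping would force $\epsilon_d=O(1/d)$. A related loss of orthogonality for nonsymmetric forms is studied in the theory of Galerkin methods [17].

*Proof* Identify $\mathbb R^2$ with $\mathbb C$ through $\varphi(a,b)=\frac{\sqrt7}2a+\mathrm i(b+\frac a2)$, and hence $E$ with $\mathbb C^d$. Let $(\cdot\,|\,\cdot)$ be the Hermitian product, conjugate-linear in its first argument. Direct calculation gives

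$$\langle Bm,m'\rangle=\operatorname{Re}(\varphi m\,|\,\varphi m')+\tfrac1{\sqrt7}\operatorname{Im}(\varphi m\,|\,\varphi m'),\qquad\|m\|^2\le2\|\varphi m\|^2.$$

The binomial series $1-(1-u)^{5/6}=\sum_{l\ge1}\pi_lu^l$, $|u|\le1$, has positive coefficients with sum $1$. Let $\vartheta=\pi/(25d)$, and consider the unit vectors $(\sqrt{\pi_l}\,e^{\mathrm ijl\vartheta})_{l\ge1}$, $1\le j\le d$, in complex $\ell^2$. Embed their span isometrically in $\mathbb C^d$, and call their images $\varphi m_j$. For $i>j$ and $t=(i-j)\vartheta$,

$$(\varphi m_j\,|\,\varphi m_i-\varphi m_j)=-(1-e^{\mathrm it})^{5/6}=-\big(2\sin\tfrac t2\big)^{5/6}e^{-\mathrm i\psi},$$

where $\psi=\frac5{12}(\pi-t)\in[\frac{2\pi}5,\frac{5\pi}{12}]$. Therefore

$$\langle Bm_j,m_i-m_j\rangle=\big(2\sin\tfrac t2\big)^{5/6}\Big(\frac{\sin\psi}{\sqrt7}-\cos\psi\Big).$$

The last factor is bounded below by a positive constant, since $\tan^2\frac{2\pi}5=5+2\sqrt5>7$. □

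**Lemma 8** *Let $p\ge2$, $\lambda=1$ and $\alpha_n=1/(2n+1)$. There is a constant $M_p$ with the following property. For every $H>0$ there is a finite-dimensional problem (1) in which $\|A\|=\|z\|=1$, the $Q_i$ are subspaces, some multiplier has norm at most $M_p$, and the iteration from $x_1=0$ satisfies $\sup_n\|w_n\|\ge H$.*

*Proof* *Step 1: the problem.* Let $\mathcal H=\mathbb R\times E\times\mathbb R^d$ and $\mathcal K=E\times\mathbb R^d$. We use parameters $0\le\eta\le\frac12$ and $\sigma_1,\dots,\sigma_{d-1}\ge0$, and set $\sigma_d=0$. Define

$$A(t,\xi,\zeta)=(\xi,\eta\zeta),\qquad Q_1=E_1\times\{0\},\qquad C_1=\mathbb R\times E_2\times\mathbb R^d,$$

$$C_2=\{(t,\xi,\zeta):t\ge1+\langle m_i,\xi\rangle-\sigma_i\zeta_i\text{ for }1\le i\le d\}.$$

All other sets are the whole space. Every solution has $\xi=0$ and $t\ge1$, so $z=(1,0,0)$. To obtain a multiplier, take $v^2=p(-1,m_d,0)$, and choose $v^1,w^1$ by decomposing $-pm_d$ in $E_2^\perp+E_1^\perp=E$. Its norm is bounded in terms of $p$ alone.

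Write $X_k=x_{kp+3}=(t_k,\xi_k,\zeta_k)$. Then

$$X_k=P_{C_2}\big[(1-a_k)SX_{k-1}\big],\qquad S(t,\xi,\zeta)=(t,T\xi,(1-\eta^2)\zeta).$$

Here $1-a_k=\prod_{n=(k-1)p+3}^{kp+2}(1-\alpha_n)$, so that $a_k=\frac1{2k}+O(k^{-2})$. Define $G_k$ by $G_{k-1}=(1-a_k)G_k$, normalized so that $G_k/\sqrt k\to1$.

The outward normals of the inequalities defining $C_2$ are $\nu_i=(-1,m_i,-\sigma_i\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^d$. Hence $P_{C_2}$ does not decrease the coordinate $\zeta_i$, and leaves it unchanged if $\sigma_i=0$. Consequently

$$G_k\zeta_{k,i}\ge(1-\eta^2)G_{k-1}\zeta_{k-1,i}\ge0,\qquad\zeta_{k,i}=0\ \text{ if }\sigma_i=0. \tag{13}$$

Each $X_k$ depends continuously on the parameters, because $C_2$ is the epigraph of a convex function that varies with them uniformly on bounded sets.

*Step 2: choice of the $\sigma_j$.* Let $\eta=0$. We choose $\sigma_1,\dots,\sigma_{d-1}>0$ successively so that, with $\sigma_i=0$ for $i>j$,

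$$G_k\zeta_{k,i}>\tfrac12\sqrt{\epsilon_d}\qquad\text{for all }i\le j\text{ and all large }k. \tag{14}$$

Suppose that $\sigma_1,\dots,\sigma_{j-1}$ have been chosen, and denote by $\hat X_k$ the orbit with $\sigma_i=0$ for $i\ge j$. By Theorem 1(iii), its vectors $\mu_k$ converge to a multiplier along a subsequence. Along that subsequence, (8) and $E_1\cap E_2=\{0\}$ give $\hat\xi_k=O(1/k)$.

In every multiplier the first coordinate of $v^2$ equals $-p$. Hence $\hat X_k$ eventually lies on the boundary of $C_2$ along the subsequence. Since $\hat\zeta_{k,i}\ge0$ and $\sigma_d=0$, this implies $|\hat t_k-1|\le\sqrt2\|\hat\xi_k\|=O(1/k)$.

Take a large $k_0$ in the subsequence, and put $Y_i=G_{k_0}\hat\zeta_{k_0,i}>\frac12\sqrt{\epsilon_d}$ for $i<j$. Now let $\sigma_j=\sigma>0$ be small. Let $k_1$ be the largest integer such that $\epsilon_da_k\ge\sigma^2$ for all $k_0\le k\le k_1$. Then $\sigma G_{k_1}\to\sqrt{\epsilon_d/2}$ as $\sigma\to0$. For $k_0\le k\le k_1$, we compare $X_k$ with

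$$Z_k=\Big(1-\sigma^2-a_k\langle Bm_j,m_j\rangle,\ -a_kBm_j,\ \sigma\mathbf e_j+G_k^{-1}\sum_{i<j}Y_i\mathbf e_i\Big).$$

In the rest of this step, implied constants do not depend on $k$, $k_0$ or $\sigma$.

At $Z_k$, the $j$th inequality of $C_2$ is an equality. For $i>j$, the slack is $a_k\langle Bm_j,m_i-m_j\rangle-\sigma^2\ge0$. For $i<j$, it is at least $\sigma_i\sqrt{\epsilon_d}/(2G_k)-O(1/k)$, which is positive if $k_0$ is large. Thus $Z_k=P_{C_2}(Z_k+a_k\nu_j)$.

Using $B=I+TB$, $a_k-a_{k-1}=O(k^{-2})$ and $\sigma^2\le\epsilon_da_k$, we find

$$Z_k+a_k\nu_j-(1-a_k)SZ_{k-1}=O(k^{-2}),$$

the $\mathbb R^d$-component being exactly zero. Since $P_{C_2}$ and $S$ are nonexpansive,

$$G_k\|X_k-Z_k\|\le G_{k-1}\|X_{k-1}-Z_{k-1}\|+O(k^{-3/2})\qquad(k_0<k\le k_1).$$

As $\sigma\to0$, the quantity $G_{k_0}\|X_{k_0}-Z_{k_0}\|$ tends to a limit of size $O(k_0^{-1/2})$. Therefore

$$\liminf_{\sigma\to0}G_{k_1}\zeta_{k_1,j}\ge\sqrt{\epsilon_d/2}-O(k_0^{-1/2}).$$

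Choose first $k_0$ large and then $\sigma$ small. We obtain $G_{k_1}\zeta_{k_1,j}>\frac12\sqrt{\epsilon_d}$, and by continuity $G_{k_0}\zeta_{k_0,i}>\frac12\sqrt{\epsilon_d}$ for $i<j$. By (13), this proves (14).

*Step 3: choice of $\eta$.* By (14) with $j=d-1$, there is $k_2$ such that
$$G_{k_2}\|\zeta_{k_2}\|>\tfrac12\sqrt{(d-1)\epsilon_d}.$$
This remains true for small $\eta>0$. For $k=\lfloor\eta^{-2}\rfloor\ge k_2$, (13) and $(1-\eta^2)^k\ge\frac14$ give $G_k\|\zeta_k\|\ge\frac18\sqrt{(d-1)\epsilon_d}$.

The next step that uses $Q_1$ is $n=(k+1)p+1$. As $\eta\to0$, the $\mathbb R^d$-component of $w_n$ has norm

$$(1+o(1))\,2n\eta\|\zeta_k\|=(2p+o(1))\,G_k\|\zeta_k\|.$$

Hence $\|w_n\|\ge\frac18\sqrt{(d-1)\epsilon_d}$ for small $\eta$. This bound is of order $d^{1/12}$, and exceeds $H$ for large $d$. □

*Proof of Theorem 2* The case $c>1/2$ is contained in Theorem 1(iv). Three cases remain.

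*Case 1: $c=1/2$ and $p=1$.* Here $\alpha_n=1/(2n+1)$, $2n\gamma_n=\Gamma_n$ and $(2n+1)\gamma_n=\Gamma_{n+1}$. Put $\tau=\lambda\|A\|^2/2<1$, $D_n=W_{n+1}-W_n$, and

$$F_n(W)=\frac\lambda2\operatorname{dist}^2\big(AW,\Gamma_n(Q_1-Az)\big),\qquad f_n=F_n(W_n)=\frac{\gamma_n^2}{2\lambda}\|w_n\|^2.$$

Since $0\in Q_1-Az$, we have $F_{n+1}\le F_n$. The gradient of $F_n$ is $2\tau$-Lipschitz and equals $\gamma_nA^*w_n$ at $W_n$. Hence

$$f_{n+1}\le f_n+\gamma_n\langle A^*w_n,D_n\rangle+\tau\|D_n\|^2. \tag{15}$$

Let $n\ge2$, so that $x_n\in C_1$. From $D_n=\Gamma_n(x_{n+1}-x_n)+\gamma_n(x_{n+1}-z)$ we get $\langle v_n,D_n\rangle\ge0$. Then (11) and (15) give

$$f_{n+1}-f_n+\gamma_n\langle z,D_n\rangle\le-(1-\tau)\|D_n\|^2. \tag{16}$$

We also have $\langle v_n,W_{n+1}\rangle\ge0$ and $\gamma_n\langle A^*w_n,W_n\rangle\ge2f_n$. Take the inner product of $D_n=-\gamma_n(z+g_n)$ with $W_{n+1}$ and use (15) again. This yields

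$$\tfrac12\|W_{n+1}\|^2-\tfrac12\|W_n\|^2+\gamma_n\langle z,W_{n+1}\rangle+f_n+f_{n+1}\le\tfrac12\|D_n\|^2. \tag{17}$$

Set $\Psi_n=(2n-1)f_n+\Gamma_n\langle z,W_n\rangle+\frac12\|W_n\|^2$. Adding $2n$ times (16) to (17), we obtain

$$\Psi_{n+1}\le\Psi_n-\big(2n(1-\tau)-\tfrac12\big)\|D_n\|^2.$$

Because $z=-v_*^1-A^*w_*^1$, (11) gives $\langle z,W_n\rangle\ge-\gamma_n\|w_*^1\|\|w_n\|/\lambda$. Therefore

$$\Psi_n-\tfrac12\|W_n\|^2\ge\frac{n\gamma_n^2}\lambda\Big(\tfrac12\|w_n\|^2-2\|w_*^1\|\|w_n\|\Big)\ge-M.$$

It follows that $\{W_n\}$ is bounded and that $\sum_nn\|D_n\|^2<\infty$. The first fact says that $\|x_n-z\|^2=O(\alpha_n)$. The second implies $\sum_{n\in I_N}\|D_n\|\to0$, so the change of $\|W_n\|^2$ across $I_N$ tends to zero. Summing (12) over $K_N$ and using $\gamma_N^2\asymp\alpha_N$, we get $\alpha_N\sum_{k\in K_N}(e_k^2+b_k)\to0$. Lemma 6 now gives $\mu_k\to\mu_*$.

*Case 2: $c=1/2$ and $p\ge2$.* First let $\lambda=1$. For each $l\ge1$, take the problem of Lemma 8 with $H=4^l$ and multiply all its sets by $2^{-l}$. Its iterates, residuals and multipliers are multiplied by the same factor.

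Form the Hilbert direct sum of these problems. The minimum-norm solutions and the chosen multipliers are square summable, so the sum is consistent and has a multiplier. The iteration from $x_1=0$ acts on each summand separately. Hence $\sup_n\|w_n\|\ge2^l$ for every $l$.

For general $\lambda$, replace $A$ by $\lambda^{-1/2}A$. Since the $Q_i$ are subspaces, the iterates are unchanged, while $w_n$ and the $w$-components of the multipliers are multiplied by $\sqrt\lambda$.

*Case 3: $c<1/2$.* Take $\mathcal H=\mathcal K=C_i=\ell^2$, $Q_i=\{0\}$, $A=\lambda^{-1/2}\operatorname{diag}(2^{-j})_{j\ge1}$ and $x_1=(1/j)_{j\ge1}$. Then $z=0$, $0\in\Lambda$, and

$$w_n=\lambda\gamma_n^{-1}A(I-\lambda A^*A)^{n-1}x_1.$$

For $n=4^j$, the $j$th coordinate of $w_n$ is of order $n^{1/2-c}/j$, which tends to infinity. □

## 5 Some applications

For SFP, the distinguished multiplier has a simple description.

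**Corollary 3** *Let $p=1$, $\Omega\ne\emptyset$ and $0<\lambda<2/\|A\|^2$. Assume that $\{\alpha_n\}$ is regular and satisfies (4), or that $\alpha_n=1/(2n+1)$. Put*

$$\Sigma=\{w\in N_{Q_1}(Az):z=P_{C_1}(-A^*w)\}.$$

*If $\Sigma\ne\emptyset$, then $\lambda\alpha_n^{-1}(I-P_{Q_1})Ax_n$ converges strongly to $P_\Sigma(0)$. Otherwise its norm tends to infinity.*

*Proof* We have $\Lambda=\{(-z-A^*w,w):w\in\Sigma\}$, and (6) becomes $\langle w_*^1,w-w_*^1\rangle\ge0$ for all $w\in\Sigma$. So $w_*^1=P_\Sigma(0)$, and Theorems 1(iv) and 2(i) give the first assertion. If $\Sigma=\emptyset$, then $\|(v_n,w_n)\|\to\infty$, while $v_n+A^*w_n$ is bounded by Theorem 1(i). Hence $\|w_n\|\to\infty$. □

**Remark 3** For Eicke's problem $Ax=b$, $x\in C$, Corollary 3 gives the exact asymptotics of the discrepancy:

$$\lim_{n\to\infty}\frac{\lambda\|Ax_n-b\|}{\alpha_n}=\inf\{\|w\|:z=P_C(A^*w)\}\in[0,\infty].$$

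Under the assumptions of the corollary, the discrepancy is thus $O(\alpha_n)$ exactly when the projected source condition of [8, 9] holds, and $o(\alpha_n)$ exactly when $z=P_C(0)$.

We next return to arbitrary $p$. Sets $C_1,\dots,C_p$ with nonempty intersection $C$ have the *strong conical hull intersection property* (strong CHIP) [18] if $N_C(x)=\sum_iN_{C_i}(x)$ for every $x\in C$.

**Corollary 4** *Let $\{\alpha_n\}$ be regular and satisfy (4).*

(i) *For a consistent problem (1) with $0<\lambda<2/\|A\|^2$, the iterates (2) satisfy $\Delta(x_n)=O(\alpha_n)$ if $\Lambda\ne\emptyset$, and $\Delta(x_n)/\alpha_n\to\infty$ if $\Lambda=\emptyset$.*

(ii) *Closed convex sets $C_1,\dots,C_p$ with nonempty intersection have the strong CHIP if and only if, for every $u\in\mathcal H$, the sequence*

$$x_1=u,\qquad x_{n+1}=P_{C_n}\big(\alpha_nu+(1-\alpha_n)x_n\big)$$

*satisfies $\max_i\operatorname{dist}(x_n,C_i)=O(\alpha_n)$.*

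*Proof* (i) If $\Lambda\ne\emptyset$, use (8) and Theorem 1(iv). In general, (2) gives $\rho_n\lesssim\alpha_n+\Delta(x_n)$. Since $\Delta$ is Lipschitz, (7) then gives $\Delta(x_{n+1})\lesssim\alpha_n+\Delta(x_n)$. Iterating at most $2p$ times, we obtain

$$\|\mu_{k+1}\|\lesssim1+\Delta(x_n)/\alpha_n$$

for $n$ in the $k$th cycle. If $\Lambda=\emptyset$, the assertion follows from Theorem 1(ii).

(ii) Translate $u$ to the origin, and apply (i) with $A=I$, $\lambda=1$ and $Q_i=\mathcal H$. The stated rate holds exactly when $u-P_Cu\in\sum_iN_{C_i}(P_Cu)$. As $u$ ranges over $\mathcal H$, the pairs $(P_Cu,u-P_Cu)$ exhaust the graph of $N_C$. Since $\sum_iN_{C_i}(x)\subseteq N_C(x)$ always holds, the result follows. □
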